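\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}

\title{Nonconvex quasi-variational inequalities:\\ stability analysis through Farkas' lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Lafhim, Zemkoho, and Zhou obtained a first order coderivative estimate, a condition for the Lipschitz-like property, and a bound on the Lipschitz modulus for the solution map of a nonconvex quasi-variational inequality (QVI). We give a short and elementary proof of their theorem. It needs no subdifferentials, no normal cone calculus, and no Lipschitz continuity of the optimal value function. All the multipliers come from one application of Farkas' lemma. The same argument gives their optimality conditions for problems with a QVI constraint. Two expressions in the original statement have to be understood in the sense in which the original proof uses them, and we show by examples that the statement is false otherwise.
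\end{abstract}

\section{Introduction}

The stability of parametric quasi-variational inequalities (QVIs) is usually studied by means of a generalized equation, which calls for convex feasible sets and second order derivatives; see, e.g., \cite{MO}. Dutta, Lafhim, Zemkoho, and Zhou \cite{DLZZ} removed both requirements by working with an optimal value function. Their main result \cite[Theorem 4.1]{DLZZ} estimates the coderivative of the solution map and gives a condition for this map to be Lipschitz-like, together with a bound on the modulus.

The first goal of this paper is to prove that theorem from the definitions. The proof in \cite{DLZZ}, which is the only one that we know, combines several substantial results. These are the Lipschitz continuity of the value function and an estimate of its Clarke subdifferential \cite{MNP}, a normal cone formula for calm nonsmooth constraint systems \cite[Theorem 4.1]{HJO}, the relationship between the limiting and Clarke subdifferentials, and the Mordukhovich criterion \cite{M93}. A self-contained account of the value function calculus, starting from the extremal principle, is given in \cite{M19}. The recent work \cite{DEKL} on the same model also relies on the Clarke subdifferential of the value function.

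We replace this calculus by one comparison. We move from a solution of the QVI in a direction $d$, take a minimizer of the auxiliary problem at the new point, and move this minimizer backwards along a second direction $e$. Under linear conditions on $(d,e)$, the outcome is an admissible test vector for the QVI at the starting point. Together with calmness, this yields a linear inequality in $(d,e)$, and Farkas' lemma turns that inequality into the coderivative estimate. As a second goal, we obtain the necessary optimality conditions of \cite[Theorem 5.3]{DLZZ} from the same comparison.

The individual devices have a history. Shifting a perturbed minimizer back to the unperturbed problem is the classical way to bound Dini derivatives of value functions from below; see Gauvin and Tolle \cite{GT}, Gauvin and Dubeau \cite{GD}, and, for a recent version, Bai and Ye \cite{BY}. Linearization followed by a theorem of the alternative is familiar in generalized semi-infinite optimization \cite{JRS,Stein}. Our treatment of limiting normals is a quantitative form of the easy half of tangent--normal polarity \cite[Theorem 6.28]{RW}. For the Lipschitz-like property, we write out the usual variational argument for the sufficiency of the Mordukhovich criterion. Our contribution is to apply the shift at moving points of the graph of the solution map, and to dualize only once, jointly in $(d,e)$, after fixing the multiplier of the value function constraint. This is what makes the intermediate theory unnecessary.

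Section \ref{sec:problems} introduces the two problems, and Section \ref{sec:basic} collects the definitions and the two elementary tools that we use. In Section \ref{sec:stability}, we prove the stability theorem and explain the two points at which its original wording needs correction. Section \ref{sec:opt} deals with the optimality conditions.

\section{Description of the problems}\label{sec:problems}

We write $z:=(x,y)\in\R^n\times\R^m$. Let $f_0:\R^{n+m}\to\R^m$ and $g_0:\R^{n+m}\times\R^m\to\R^q$ be continuously differentiable, and set $K(z):=\{\vs\in\R^m\mid g_0(z,\vs)\le0\}$. The solution map of the QVI is
\[
S(x):=\{y\in K(x,y)\mid \langle f_0(x,y),\vs-y\rangle\ge0\ \text{ for all }\vs\in K(x,y)\}.
\]
No convexity is assumed. The value function and the solution map of the auxiliary problem are
\[
\varphi(z):=\inf_{\vs\in K(z)}\vs^\top f_0(z),\qquad
S_0(z):=\{\vs\in K(z)\mid \vs^\top f_0(z)=\varphi(z)\}.
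\]
We also put
\[
g(z):=g_0(z,y),\qquad h(z,\vs):=(y-\vs)^\top f_0(z),\qquad
\psi(z):=y^\top f_0(z)-\varphi(z)=\sup_{\vs\in K(z)}h(z,\vs).
\]
Thus $\psi$ is the usual gap function, and the supremum is attained at every $\vs\in S_0(z)$. If $g(z)\le0$, then the choice $\vs=y$ shows that $\psi(z)\ge0$. Finally, let
\begin{equation}\label{Psi}
\Psi(\theta):=\{z\mid g(z)\le0,\ \psi(z)\le\theta\}\quad(\theta\in\R),\qquad\text{so that}\qquad \Psi(0)=\gph S.
\end{equation}

The second problem, with continuously differentiable $F:\R^{n+m}\to\R$ and $G:\R^{n+m}\to\R^p$, is
\begin{equation}\tag{OPQVI}\label{OPQVI}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x).
\end{equation}

\section{Basic concepts and tools}\label{sec:basic}

Norms are Euclidean, and the distance to the empty set is $+\infty$. The symbol $\nabla$ denotes the gradient of a scalar function and the Jacobian of a vector function. A subscript indicates a partial derivative.

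\subsection{Normal cones and set-valued mappings}

A vector $z^*$ is a \emph{regular normal} to a set $C$ at $z\in C$, written $z^*\in\widehat N_C(z)$, if $\langle z^*,u-z\rangle\le o(\|u-z\|)$ for $u\in C$. In particular, if $z$ is a local minimizer over $C$ of a function $P$ that is differentiable at $z$, then $-\nabla P(z)\in\widehat N_C(z)$. The \emph{limiting normal cone} $N_C(\bar z)$ consists of all limits of vectors $z_k^*\in\widehat N_C(z_k)$ with $z_k\to\bar z$ in $C$. It is a closed cone.

Let $M$ be a set-valued mapping and $\bar b\in M(\bar a)$. The \emph{coderivative} of $M$ at $(\bar a,\bar b)$ is
\[
D^*M(\bar a,\bar b)(b^*):=\{a^*\mid (a^*,-b^*)\in N_{\gph M}(\bar a,\bar b)\}.
\]
The mapping $M$ is \emph{inner semicontinuous} at $(\bar a,\bar b)$ if, whenever $a_k\to\bar a$, there are $b_k\in M(a_k)$, defined for large $k$, with $b_k\to\bar b$. It is \emph{Lipschitz-like} around $(\bar a,\bar b)$ with constant $l>0$ if
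\begin{equation}\label{aubin}
\dist(b',M(a))\le l\|a'-a\|\quad\text{for all $a,a'$ near $\bar a$ and all $b'\in M(a')$ near $\bar b$}.
\end{equation}
The infimum of these constants is $\lip M(\bar a,\bar b)$. If \eqref{aubin} is only required for $a=\bar a$, then $M$ is \emph{calm} at $(\bar a,\bar b)$ with constant $l$.

\subsection{Two elementary tools}

If $\phi$ is a continuously differentiable real function, $a_k\to\bar a$, and $t_k\to0^+$, then the mean value theorem gives, for each fixed vector $s$,
\begin{equation}\label{mvt}
\phi(a_k+t_ks)-\phi(a_k)=t_k\nabla\phi(\bar a)^\top s+o(t_k).
\end{equation}
The other tool is the following form of Farkas' lemma.

\begin{lemma}\label{farkas}
Suppose that the finite system $a_i^\top s<0$, $i\in I$, is solvable and that $c^\top s\ge0$ for each of its solutions. Then $c+\sum_{i\in I}\mu_ia_i=0$ for some $\mu_i\ge0$.
\end{lemma}

\begin{proof}
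Let $\hat s$ be a solution. If $a_i^\top s\le0$ for all $i$, then $s+\varepsilon\hat s$ is a solution for every $\varepsilon>0$, and hence $c^\top s\ge0$. This implication is the hypothesis of the usual Farkas lemma, whose conclusion is the assertion.
\end{proof}

\section{Coderivative and stability of the solution map}\label{sec:stability}

Fix $\bar z=(\bar x,\bar y)\in\gph S$ and $\bar\vs\in S_0(\bar z)$, and consider the active index sets
\[
I:=\{i\mid g_i(\bar z)=0\},\qquad J:=\{j\mid g_{0j}(\bar z,\bar\vs)=0\}.
\]
\emph{Functions and derivatives that appear in formulas without arguments are evaluated at $\bar z$ or $(\bar z,\bar\vs)$.} The Mangasarian--Fromovitz constraint qualifications (MFCQ) at $(\bar x,\bar y,\bar y)$ and $(\bar x,\bar y,\bar\vs)$ are, respectively,
\begin{align}
&\exists\,\hat d\in\R^{n+m}:\quad \nabla g_i^\top\hat d<0\quad(i\in I),\label{mf1}\\
&\exists\,\hat e\in\R^{m}:\quad \nabla_\vs g_{0j}^\top\hat e<0\quad(j\in J).\label{mf2}
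\end{align}
For $y^*\in\R^m$, let $\Lambda^0(y^*)$ be the set of all $(v,w,\lambda)\in\R^q_+\times\R^q_+\times\R_+$ such that
\begin{gather}
v^\top g=0,\qquad w^\top g_0=0,\qquad f_0+\nabla_\vs g_0^\top w=0,\label{mult1}\\
y^*+\nabla_yg^\top v+\lambda\bigl(f_0+\nabla_yf_0^\top(\bar y-\bar\vs)-\nabla_yg_0^\top w\bigr)=0,\label{mult2}
\end{gather}
and put
\[
X(v,w,\lambda):=\nabla_xg^\top v+\lambda\bigl(\nabla_xf_0^\top(\bar y-\bar\vs)-\nabla_xg_0^\top w\bigr).
\]
Both \eqref{mf1} and the term $\nabla_yg$ in \eqref{mult2} refer to the composite function $g(x,y)=g_0(x,y,y)$. This is how they are used in the proof in \cite{DLZZ}, although the statement there writes them with partial derivatives of $g_0$. We return to this point after the proof.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{DLZZ}}]\label{main}
Assume that \eqref{mf1} and \eqref{mf2} hold, that $S_0$ is inner semicontinuous at $(\bar z,\bar\vs)$, and that $\Psi$ is calm at $(0,\bar z)$.
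\begin{itemize}
\item[\rm(i)] For every $y^*\in\R^m$,
\[
D^*S(\bar x,\bar y)(y^*)\subseteq\{X(v,w,\lambda)\mid (v,w,\lambda)\in\Lambda^0(y^*)\}.
\]
\item[\rm(ii)] If, in addition, $X$ vanishes on $\Lambda^0(0)$, then $S$ is Lipschitz-like around $(\bar x,\bar y)$ and
\[
\lip S(\bar x,\bar y)\le L:=\sup\{\|X(v,w,\lambda)\|\mid (v,w,\lambda)\in\Lambda^0(y^*),\ \|y^*\|\le1\}.
\]
\end{itemize}
\end{theorem}

We work with the directions $(d,e)\in\R^{n+m}\times\R^m$ that satisfy
\begin{equation}\label{dir}
\nabla g_i^\top d<0\quad(i\in I),\qquad \nabla g_{0j}^\top(d,e)>0\quad(j\in J).
\end{equation}
Under \eqref{mf1} and \eqref{mf2}, one such direction is $(\hat d,-r\hat e)$ with $r$ large. The signs in \eqref{dir} are opposite because $z$ will move forwards and $\vs$ backwards.

\begin{lemma}\label{shift}
Let $S_0$ be inner semicontinuous at $(\bar z,\bar\vs)$, and let $(d,e)$ satisfy \eqref{dir}. If $z_k\to\bar z$ in $\gph S$ and $t_k\to0^+$, then the points $z_k':=z_k+t_kd$ satisfy, for large $k$,
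\[
g(z_k')\le0\qquad\text{and}\qquad 0\le\psi(z_k')\le t_k\nabla h^\top(d,e)+o(t_k).
\]
\end{lemma}

\begin{proof}
Choose $\vs_k'\in S_0(z_k')$ with $\vs_k'\to\bar\vs$, and set $\vs_k:=\vs_k'-t_ke$. By \eqref{mvt} and \eqref{dir}, for large $k$,
\[
g_i(z_k')<g_i(z_k)\le0\quad(i\in I),\qquad
g_{0j}(z_k,\vs_k)<g_{0j}(z_k',\vs_k')\le0\quad(j\in J).
\]
The inactive constraints hold by continuity. Hence $g(z_k')\le0$ and $\vs_k\in K(z_k)$. Since $z_k$ solves the QVI, we get $h(z_k,\vs_k)\le0$, and therefore
\[
0\le\psi(z_k')=h(z_k',\vs_k')\le h(z_k',\vs_k')-h(z_k,\vs_k)=t_k\nabla h^\top(d,e)+o(t_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(i)}]
Let $z^*=(x^*,-y^*)$ be the limit of $z_k^*\in\widehat N_{\gph S}(z_k)$, where $z_k\to\bar z$ in $\gph S$. Let $\kappa$ be a calmness constant of $\Psi$, and fix any $\lambda>\kappa\|z^*\|$. Choose $t_k\in(0,1/k)$ so small that
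\begin{equation}\label{normal}
\langle z_k^*,u-z_k\rangle\le\tfrac1k\|u-z_k\|\quad\text{for all $u\in\gph S$ with $\|u-z_k\|\le kt_k$}.
\end{equation}
Let $(d,e)$ satisfy \eqref{dir}. Lemma \ref{shift} shows that $\nabla h^\top(d,e)\ge0$ and that calmness applies at $z_k':=z_k+t_kd$ with $\theta=\psi(z_k')\to0$. So there are $u_k\in\gph S$ with
\[
\|z_k'-u_k\|\le\kappa t_k\nabla h^\top(d,e)+o(t_k).
\]
In particular $\|u_k-z_k\|=O(t_k)$, and \eqref{normal} gives, for large $k$,
\[
t_k\langle z_k^*,d\rangle=\langle z_k^*,z_k'-u_k\rangle+\langle z_k^*,u_k-z_k\rangle
\le\kappa\|z_k^*\|\,t_k\nabla h^\top(d,e)+o(t_k).
\]
Dividing by $t_k$ and passing to the limit, we obtain
\[
\langle z^*,d\rangle\le\lambda\nabla h^\top(d,e)\quad\text{for every solution $(d,e)$ of \eqref{dir}}.
\]
Now apply Lemma \ref{farkas}. As $\lambda>0$, the multipliers of the second group in \eqref{dir} can be written as $\lambda w_j$. We get $v,w\in\R^q_+$, supported on $I$ and $J$ respectively, such that
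\[
(x^*,-y^*,0)=(\nabla g^\top v,0)+\lambda\bigl(\nabla h-\nabla g_0^\top w\bigr).
\]
Here $\nabla h=\bigl(\nabla_xf_0^\top(\bar y-\bar\vs),\ f_0+\nabla_yf_0^\top(\bar y-\bar\vs),\ -f_0\bigr)$. The $\vs$-component thus gives the last equation in \eqref{mult1}, the $y$-component is \eqref{mult2}, and the $x$-component is $x^*=X(v,w,\lambda)$.
\end{proof}

Once $\gph S$ is known to be locally closed, assertion (ii) follows from (i) by the Mordukhovich criterion \cite[Theorem 9.40]{RW}. We check closedness and also prove the part of the criterion that is needed.

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(ii)}]
By \eqref{mf2} and inner semicontinuity, there is a closed ball $B$ centered at $\bar z$ such that each $z\in B$ admits $\vs\in S_0(z)$ with $\nabla_\vs g_{0j}(z,\vs)^\top\hat e<0$ for $j\in J$ and $g_{0j}(z,\vs)<0$ for $j\notin J$. Then $g_0(z,\vs+t\hat e)<0$ for small $t>0$. If $z$ is a limit of points $z_k\in\gph S$, it follows that $\vs+t\hat e\in K(z_k)$, and so $h(z_k,\vs+t\hat e)\le0$, for large $k$. Letting $k\to\infty$ and then $t\to0$ gives $\psi(z)=h(z,\vs)\le0$. Since also $g(z)\le0$, the set $B\cap\gph S$ is compact.

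Suppose that $S$ is not Lipschitz-like around $\bar z$ with a given constant $l>0$. Then there are $x_k\to\bar x$, $(x_k',y_k')\to\bar z$ in $B\cap\gph S$, and $\varepsilon_k\to0^+$ with
\[
\dist(y_k',S(x_k))>r_k:=l\|x_k'-x_k\|+\varepsilon_k.
\]
Let $(a_k,b_k)$ minimize
\[
P_k(x,y):=l\|x-x_k\|+\sqrt{\|y-y_k'\|^2+\varepsilon_k^2}
\]
over $B\cap\gph S$. We have $P_k(a_k,b_k)\le P_k(x_k',y_k')=r_k\to0$, so $(a_k,b_k)\to\bar z$. Moreover $\|b_k-y_k'\|\le r_k$, so $b_k\notin S(x_k)$ and hence $a_k\ne x_k$. Thus, for large $k$, the vector $-\nabla P_k(a_k,b_k)$ exists and is a regular normal to $\gph S$. Its $x$-component has norm $l$, and its $y$-component has norm at most $1$. A cluster point yields
\begin{equation}\label{bad}
(x^*,-y^*)\in N_{\gph S}(\bar z),\qquad \|x^*\|=l,\qquad \|y^*\|\le1.
\end{equation}
By (i), this forces $l\le L$, which proves the bound on the modulus. If no constant $l$ worked, then dividing the normals in \eqref{bad} by $l$ and letting $l\to\infty$ along a subsequence would give a unit vector in $D^*S(\bar x,\bar y)(0)$. This is excluded by (i), because $X$ vanishes on $\Lambda^0(0)$.
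\end{proof}

The proof gives slightly more than (i): the multiplier $\lambda$ can be prescribed as any number larger than $\kappa\|(x^*,y^*)\|$.

We now come back to the wording of \cite[Theorem 4.1]{DLZZ}. Taken literally, it has the partial derivative of $g_0$ in its second argument in place of $\nabla_yg$ in \eqref{mult2}. It also has the MFCQ in the variable $\vs$ at $(\bar x,\bar y,\bar y)$ in place of \eqref{mf1}. Each of these literal readings makes the statement false. In the next two examples, $n=m=q=1$, $f_0\equiv0$, $\bar x=\bar y=\bar\vs=0$, and $\nabla_\vs g_0\equiv1$, so the MFCQ in $\vs$ holds everywhere. The mapping $S_0=K$ is inner semicontinuous. The mapping $\Psi$ is calm, since $\Psi(\theta)=\Psi(0)$ for $\theta\ge0$ and $\Psi(\theta)=\emptyset$ for $\theta<0$.

\begin{example}
Let $g_0(x,y,\vs):=\vs-x$. Then $S(x)=(-\infty,x]$ and $-1\in D^*S(0,0)(-1)$. If $\nabla_yg=1$ were replaced by $\nabla_yg_0=0$, then \eqref{mult2} would read $y^*=0$, and the upper estimate at $y^*=-1$ would be empty.
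\end{example}

\begin{example}
Let $g_0(x,y,\vs):=\vs-y+x^2$. Then $g(x,y)=x^2$, so \eqref{mf1} fails, and $\gph S=\{0\}\times\R$. Hence $D^*S(0,0)(0)=\R$ and $S$ is not Lipschitz-like around the origin. Since $X\equiv0$, both (i) and (ii) fail, whichever derivative is used in \eqref{mult2}.
\end{example}

\begin{remark}
In \cite{DLZZ}, the MFCQ at $(\bar x,\bar y,\bar y)$ serves only to obtain the inclusion
\begin{equation}\label{weak}
N_\Omega(\bar z)\subseteq\{\nabla g^\top v\mid v\ge0,\ v^\top g=0\},\qquad\text{where }\ \Omega:=\{z\mid g(z)\le0\}.
\end{equation}
Our proof also works with \eqref{weak} in place of \eqref{mf1}, so it covers every qualification condition that justifies this step. Indeed, by \eqref{weak}, each $d$ with $\nabla g_i^\top d\le0$ for $i\in I$ lies in the polar of $N_\Omega(\bar z)$. For a closed set, this polar is the regular tangent cone \cite[Definition 6.25 and Theorem 6.28]{RW}. That is, for all $z_k\to\bar z$ in $\Omega$ and $t_k\to0^+$, there are $d_k\to d$ with $z_k+t_kd_k\in\Omega$. Taking $z_k':=z_k+t_kd_k$ changes the estimates above only by $o(t_k)$. The inequality $\langle z^*,d\rangle\le\lambda\nabla h^\top(d,e)$ therefore holds when the first group of inequalities in \eqref{dir} is nonstrict. Replacing $e$ by $e-\varepsilon\hat e$ and letting $\varepsilon\to0^+$ does the same for the second group, and the usual Farkas lemma applies. The proof of (ii) is unchanged.
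\end{remark}

\section{Optimality conditions for problems with a QVI constraint}\label{sec:opt}

Following Ye and Zhu \cite{YZ}, problem \eqref{OPQVI} is called \emph{partially calm} at a feasible point $\bar z$ if there is $\lambda>0$ such that
\begin{equation}\label{pc}
F(z)-F(\bar z)+\lambda\psi(z)\ge0
\end{equation}
whenever $G(z)\le0$, $g(z)\le0$, and $(\psi(z),z)$ is close enough to $(0,\bar z)$. We keep the notation of Section \ref{sec:stability}, now with $\bar\vs:=\bar y$, and set $I_G:=\{i\mid G_i(\bar z)=0\}$.

\begin{theorem}[{\cite[Theorem 5.3]{DLZZ}}]
Let \eqref{OPQVI} be partially calm at a local solution $\bar z$. Assume that $S_0$ is inner semicontinuous at $(\bar z,\bar y)$, that \eqref{mf2} holds, and that some $\hat d$ satisfies both \eqref{mf1} and $\nabla G_i^\top\hat d<0$ for $i\in I_G$. Then there are $\lambda>0$, $u\in\R^p_+$, and $v,w\in\R^q_+$ such that $u^\top G=0$, \eqref{mult1} holds, and
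\[
\nabla F+\nabla G^\top u+\nabla g^\top v+\lambda\bigl(\nabla_zh-\nabla_zg_0^\top w\bigr)=0.
\]
\end{theorem}

The expression in parentheses is written as $\nabla f-\nabla_z\ell$ in \cite{DLZZ}, where $f(z)=y^\top f_0(z)$ and $\ell(z,\vs,w)=\vs^\top f_0(z)+w^\top g_0(z,\vs)$.

\begin{proof}
Let $(d,e)$ satisfy \eqref{dir} and $\nabla G_i^\top d<0$ for $i\in I_G$. One such direction is $(\hat d,-r\hat e)$ with $r$ large. By Lemma \ref{shift} with $z_k\equiv\bar z$ and $t_k=1/k$, inequality \eqref{pc} applies to $\bar z+t_kd$ for large $k$, and in the limit it gives $\nabla F^\top d+\lambda\nabla h^\top(d,e)\ge0$. Lemma \ref{farkas} provides $u,v,w\ge0$, supported on $I_G$, $I$, and $J$, with
\[
(\nabla F+\nabla G^\top u+\nabla g^\top v,\ 0)+\lambda\bigl(\nabla h-\nabla g_0^\top w\bigr)=0.
\]
The $z$- and $\vs$-components are the required equations.
\end{proof}

\section{Concluding comments}

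The coderivative estimate and the optimality conditions of \cite{DLZZ} both follow from Lemma \ref{shift} and Farkas' lemma. In the proof of the estimate, inner semicontinuity supplies the minimizer that is shifted, calmness leads back to the graph of $S$, and the two MFCQs make the system \eqref{dir} solvable. The argument uses only that $h$ is continuously differentiable with $h(x,y,y)=0$. It therefore also applies to the lower-level solution map of a smooth bilevel program with objective $\hat f$, on taking $h(x,y,\vs):=\hat f(x,y)-\hat f(x,\vs)$. Smoothness of the data enters through \eqref{mvt}, so the method does not replace the calculus of \cite{M19,MNP} for problems whose data are merely Lipschitz continuous.

\end{document}
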